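\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\mathsf{s}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Value of $k$th-Order Information:\\
Paid Logistic Regression with Known Noise Moments}
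\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In paid logistic regression, a learner buys the precision with which it sees each feature vector, and a larger payment removes an independent part of the noise. The minimax regret is of order $\sqrt T$ when the laws of these parts are known and $T^{2/3}$ when they are not. In between lies the natural case where the learner has only the covariance of the noise, or a few more moments, which do not determine the logistic loss. We find the minimax regret, up to logarithmic factors, for every number $k$ of known moments. For sub-Gaussian noise it is $T^{\alpha}$, where $\alpha=\frac{k+3}{2k+4}$ for odd $k$ and $\alpha=\frac{k+3}{2k+4}+\frac{1}{2(k+2)(k+3)}$ for even $k$. Thus the covariance gives $T^{13/20}$, three moments give $T^{3/5}$, and no fixed number of moments gives $\sqrt T$. We obtain the exponent on a whole scale of tail conditions. At one end, bounded noise allows $T^{3/5}$ with no side information. At the other, moments of sub-exponential noise do not improve the exponent $2/3$. The algorithm finds, by bisection, the few payments at which the noise has a large unknown moment, and extrapolates the loss everywhere else.
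\end{abstract}

\section{Introduction}

A price list for measurements usually comes with error bars, and seldom with error distributions. A laboratory may offer many grades of an assay and certify the variance of each, perhaps with its skewness and kurtosis. A client who uses the assay to predict a binary outcome has to find the grade that is worth its price. The certificates should shorten this search, but it is not clear by how much.

We study the question in the model of \citet{kim2026beyond}. In each round the learner commits to a payment and a linear predictor. It then receives a feature vector corrupted by payment-dependent noise, and is charged the logistic loss plus the payment. The noise at a lower payment is the noise at a higher payment plus an independent increment.

Only the two extremes of side information have been understood. For the squared loss, \citet{merlis2026online} proved that the optimal regret is $\widetilde\Theta(\sqrt T)$ with known noise covariances and $\widetilde\Theta(T^{2/3})$ without them. For the logistic loss, \citet{kim2026beyond} obtained the same two rates, but their $\sqrt T$ algorithm needs an exact sampler for every increment. They showed that noises with equal covariance can have different logistic losses, and listed partially known noise profiles and weaker orderings as open directions.

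Their example says that the covariance cannot be converted into a loss. It does not say whether the covariance helps a learner, who also has data. To our knowledge, the best bounds for a learner that knows the covariance, or any fixed number of moments, were $\Omega(\sqrt T)$ and $\widetilde O(T^{2/3})$. We therefore ask:
\begin{center}
\textit{By how much does each known moment of the noise\\ reduce the regret of learning what to pay?}
\end{center}

\paragraph{Contributions.}
We determine the minimax exponent for every number of moments (Table~\ref{tab}).
\begin{itemize}
\item \textbf{Few increments can have a large moment (Proposition~\ref{prop:packing}).}
Independent increments share one tail budget. For sub-Gaussian noise, one of any $M$ disjoint increments has $r$th moment $O(M^{-r/2})$, although the profile may be discontinuous. This takes the place of smoothness.

\item \textbf{Order-optimal regret with $k$ known moments (Theorems~\ref{thm:upper} and~\ref{thm:lower}).}
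We give an algorithm for every dimension and a lower bound that matches it in $T$. In the model of \citet{kim2026beyond}, known covariance gives regret $\widetilde\Theta(T^{13/20})$. Their two rates are the case $k=1$ and the limit $k\to\infty$. Every moment lowers the exponent, but an even moment lowers it much less than the next odd one.

\item \textbf{The value of moments comes from independence and light tails (Section~\ref{sec:ext}).}
If the increments are only conditionally mean-zero, or if the noise is only sub-exponential, the exponent is $2/3$ for every $k$.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lcccccc}
\toprule
Known moments & $k=1$ & $k=2$ & $k=3$ & $k=4$ & $k=5$ & $k\to\infty$\\
\midrule
Bounded noise ($p=1$) & $3/5$ & $16/27$ & $5/9$ & $36/65$ & $7/13$ & $1/2$\\
Sub-Gaussian noise ($p=2$) & $2/3$ & $\mathbf{13/20}$ & $3/5$ & $25/42$ & $4/7$ & $1/2$\\
Sub-exponential noise & $2/3$ & $2/3$ & $2/3$ & $2/3$ & $2/3$ & $2/3$\\
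\bottomrule
\end{tabular}
\caption{Exponent of $T$ in the minimax regret. The noise is centered, so $k=1$ means no side information. The sub-Gaussian entry for $k=1$ is due to \citet{kim2026beyond}.}
\label{tab}
\end{table}

\paragraph{Notation.}
The Euclidean norm is $\|\cdot\|$, and $[M]=\{1,\dots,M\}$. We put $f(z)=\log(1+e^z)$ and $\mu=f'$. Each derivative $f^{(r)}$ with $r\ge1$ is bounded on $\R$. The $r$th cumulant of $Z$ is $\kappa_r(Z)$. The constant $C$ may change from line to line. It may depend on the parameters $k,p,S,B,R,\lambda$ below, but not on $d$ or $T$. A tilde hides powers of $\log T$. We assume $T\ge3$ and write $D_T=d\log T$.

\section{Problem Setting}\label{sec:setting}

Fix $S,B,\lambda>0$ and $R\ge1$, and let $\gV=\{\nu\in\R^d:\|\nu\|\le S\}$. An instance consists of a feature law $D_X$, a parameter $\theta^\star\in\gV$, and a \emph{profile} of mean-zero noise vectors $N(c)$, $c\in[0,1]$. Let $X\sim D_X$, $Y\mid X\sim\Ber(\mu(X^\top\theta^\star))$, and $\widehat X(c)=X+N(c)$ with $N(c)$ independent of $(X,Y)$.

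In round $t\in[T]$ the learner picks $(c_t,\nu_t)\in[0,1]\times\gV$ and then observes a fresh copy of $(\widehat X(c_t),Y)$. With $\ell(y,z)=f(z)-yz$, the population loss and the regret are
\[
L(c,\nu)=\E\,\ell\big(Y,\nu^\top\widehat X(c)\big)+\lambda c,
\qquad
\Reg_T=\E\sum_{t=1}^T\big(L(c_t,\nu_t)-L^\star\big),
\]
where $L^\star=\inf_{c,\nu}L(c,\nu)$.

For $p\in[1,\infty)$, let $\psi_p(t)=t^2/2$ on $[0,1]$ and $\psi_p(t)=t^p/2$ on $[1,\infty)$.

\begin{assumption}[Tails]\label{ass:tail}
We have $\|\E X\|\le B$ and, for all $u\in\R^d$ and $c\in[0,1]$,
\[
\log\E e^{u^\top(X-\E X)}\le \tfrac12R^2\|u\|^2,
\qquad
\Lambda_c(u):=\log\E e^{u^\top N(c)}\le\psi_p(R\|u\|).
\]
\end{assumption}

\begin{assumption}[Ordered additive degradation]\label{ass:deg}
Whenever $c\le c'$, the noise $N(c)$ has the law of $N(c')+\xi_{c,c'}$ for a mean-zero \emph{increment} $\xi_{c,c'}$ independent of $N(c')$.
\end{assumption}

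For $p=2$ these are the assumptions of \citet{kim2026beyond}. For $p=1$ the noise condition is equivalent to $\|N(c)\|\le R/2$. For $p>1$ it describes tails of order $\exp(-x^{p/(p-1)}/C)$.

A learner has \emph{$k$th-order information} if it is given $p,S,B,R,\lambda$ and the moment tensors $\E[N(c)^{\otimes r}]$ for all $r\le k$ and $c\in[0,1]$. The rest of the instance is unknown.

\subsection{Beyond Known Moments: Structure of the Increments}

The logarithmic moment generating function of $\xi_{c,c'}$ is $\Lambda_c-\Lambda_{c'}$. Hence its law is unique, and for $c\le c'\le c''$ the increment $\xi_{c,c''}$ is distributed as an independent sum $\xi_{c,c'}+\xi_{c',c''}$. Cumulants add under independent sums, so the learner can compute the first $k$ moments of every increment. As in \citet[Proposition~2]{kim2026beyond}, Jensen's inequality gives
\begin{equation}\label{eq:oneside}
L(c',\nu)\le L(c,\nu)+\lambda(c'-c)\qquad(c\le c').
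\end{equation}

An increment of variance $1/M$ can be a rare jump of constant size, in which case its higher moments are also of order $1/M$. The next result shows that such increments are few. For $r\ge2$ put
\[
\beta_r=\max\Big\{1,\frac2p\Big\}+\frac{r-2}{p}.
\]
Thus $\beta_r\ge r/p$, with equality when $p\le2$.

\begin{proposition}[Packing of increments]\label{prop:packing}
Suppose Assumptions~\ref{ass:tail} and~\ref{ass:deg} hold. Let $\xi_1,\dots,\xi_M$ be the increments over $M$ intervals with disjoint interiors, and let $u_1,\dots,u_M$ be unit vectors. For every even $r\ge2$,
\[
\min_{j\in[M]}\E(u_j^\top\xi_j)^r\le C_r\,d^{r/2}M^{-\beta_r}\log^{r-2}(eM),
\]
where $C_r$ depends only on $r,p,R$.
\end{proposition}
\begin{proof}[Proof sketch]
The logarithmic moment generating functions of the $\xi_j$ are nonnegative and sum to at most $\psi_p(R\|u\|)$. At $\|u\|\asymp M^{1/p}$ one of them is therefore bounded. Evaluating them at a Gaussian vector handles all the directions $u_j$ at once. See Appendix~\ref{app:packing}.
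\end{proof}

We can now define the exponent. Let $k_-\le k+1\le k_+$ be the even integers nearest to $k+1$. So $k_-=k_+=k+1$ for odd $k$, and $(k_-,k_+)=(k,k+2)$ for even $k$. Write $\beta_\pm=\beta_{k_\pm}$ and
\begin{equation}\label{eq:alpha}
\alpha=\alpha(k,p)=\frac12+\frac{1+\beta_+}{2(1+\beta_-)(1+2\beta_+)}.
\end{equation}
It decreases strictly to $1/2$ as $k$ grows, and for $p=2$ it is the exponent in the abstract.

The upper and lower bounds use the same scales. For a sample budget $n\ge1$, set
\begin{equation}\label{eq:scales}
J=n^{1/(1+2\beta_+)},\quad
K=J^{(1+\beta_+)/(1+\beta_-)},\quad
\eta=J^{-\beta_+},\quad
\zeta=K^{-\beta_-},\quad
\eps=\sqrt{K/n}.
\end{equation}
Substitution shows that
\begin{equation}\label{eq:identities}
1\le J\le K=n^{2\alpha-1},\qquad
\eps=n^{\alpha-1},\qquad
\frac{J}{\eta^2}=\frac{K}{\eps^2}=n,\qquad
\zeta\eta=\eps^2 .
\end{equation}
For odd $k$ we have $J=K$ and $\eta=\zeta=\eps$.

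\section{Online Logistic Regression with Known Noise Moments}\label{sec:main}

Assumptions~\ref{ass:tail} and~\ref{ass:deg} hold throughout this section. We first show that data from one payment determine the loss on a block of lower payments, if the increment across the block has small even moments. We then show how to test this condition, and combine the two steps with elimination.

\subsection{Extrapolation across a Block of Payments}

Fix a $1/2$-net $\gU$ of the unit sphere with $|\gU|\le5^d$. For a finite set $I$ of payments and an even $r$, define
\[
\xi_I=\xi_{\min I,\max I},\qquad w_r(I)=\max_{u\in\gU}\E(u^\top\xi_I)^r .
\]
A singleton has $w_r(I)=0$. For $c\in I$ and $c'=\max I$, let
\begin{equation}\label{eq:transport}
L_I(c,\nu)=\E\,\ell\big(Y,\nu^\top\widehat X(c')\big)
+\sum_{r=2}^k\frac{\E(\nu^\top\xi_{c,c'})^r}{r!}\,\E f^{(r)}\big(\nu^\top\widehat X(c')\big)+\lambda c .
\end{equation}
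The moments of $\xi_{c,c'}$ here are known. The other expectations can be estimated by paying $c'$.

\begin{proposition}[Extrapolation error]\label{prop:transport}
For all $c\in I$ and $\nu\in\gV$,
\[
|L(c,\nu)-L_I(c,\nu)|\le C\sqrt{w_{k_-}(I)\,w_{k_+}(I)} .
\]
\end{proposition}

\subsection{Probing the First Unknown Even Moment}

Since $k_+>k$, the learner does not know $w_{k_+}(I)$. It can measure it at the two ends of the block, without visiting the interior.

\begin{proposition}[Probe]\label{prop:probe}
Let $\eta\in(0,1]$. From $\lceil CD_T/\eta^2\rceil$ fresh observations at each of $\min I$ and $\max I$, one can compute $\widehat w(I)$ such that $|\widehat w(I)-w_{k_+}(I)|\le\eta/4$ with probability at least $1-2T^{-2}$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:tools}.

\subsection{Probe-and-Extrapolate Elimination Algorithm}

Let $\gV_T\ni0$ be a $1/T$-net of $\gV$ with $\log|\gV_T|\le CD_T$. Algorithm~\ref{alg} keeps a set $\gA$ of active payments and a predictor $\nu_c$ for each of them. A \emph{block} is a set of consecutive elements of $\gA$. To \emph{halve} a block is to replace it by two blocks whose sizes differ by at most one.

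Each phase halves blocks until Proposition~\ref{prop:transport} guarantees an error $O(\eps)$ on all of them. It then samples the top payment of each block. The estimate $\widehat L$ is obtained from \eqref{eq:transport} by replacing the unknown expectations with median-of-means estimates. The constant $C_0$ is specified in \eqref{eq:accuracy}.

\begin{algorithm}[t]
\caption{Probe-and-Extrapolate Elimination}\label{alg}
\begin{algorithmic}[1]
\Require Horizon $T$ and $k$th-order information.
\State $\gA\gets\{0,1/T,\dots,1\}$ and $\nu_c\gets0$ for all $c\in\gA$.
\State Whenever $c$ is paid, predict with $\nu_c$. Stop after $T$ rounds.
\For{$n=1,2,4,\dots$}
  \State Compute $\eta,\zeta,\eps$ from \eqref{eq:scales} and set $\gP\gets\{\gA\}$.
  \While{$\gP$ has an unprobed block $I$ with $|I|\ge2$}
    \State Probe $I$ as in Proposition~\ref{prop:probe}. If $\widehat w(I)>\eta/2$, halve $I$.\label{line:probe}
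  \EndWhile
  \If{$k$ is even}
    \State While some $I\in\gP$ has $w_k(I)>\zeta$, halve it.\label{line:free}
    \Comment{uses no rounds}
  \EndIf
  \For{$I\in\gP$}
    \State Pay $\max I$ for $\lceil CD_T/\eps^2\rceil$ rounds and compute $\widehat L$ on $I\times\gV_T$.\label{line:est}
  \EndFor
  \State $\nu_c\gets\argmin_{\nu\in\gV_T}\widehat L(c,\nu)$ for all $c\in\gA$.
  \State $\gA\gets\{c\in\gA:\widehat L(c,\nu_c)\le\min_{c'\in\gA}\widehat L(c',\nu_{c'})+2C_0\eps\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret bound of Algorithm~\ref{alg}]\label{thm:upper}
Let $k\ge1$ and $p\in[1,\infty)$, and let $\alpha$ be given by \eqref{eq:alpha}. Under Assumptions~\ref{ass:tail} and~\ref{ass:deg}, Algorithm~\ref{alg} satisfies
\[
\Reg_T\le C\big(d^{1+p/2}\log^{p+2}T\big)^{1-\alpha}\,T^{\alpha}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
By Proposition~\ref{prop:packing}, phase $n$ makes about $J$ probes and ends with about $K$ blocks. By \eqref{eq:identities}, it takes about $n$ rounds and estimates every active loss to within $O(n^{\alpha-1})$. All payments made in the phase, including those used for probing, survived the previous phase and so are nearly optimal. Appendix~\ref{app:upper} has the details.
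\end{proof}

For sub-Gaussian noise with known covariance, the bound is $\widetilde O(d^{7/10}T^{13/20})$. The exponent of $T$ is optimal for every $k$ and $p$.

\begin{theorem}[Minimax lower bound with $k$th-order information]\label{thm:lower}
Fix $k,d\ge1$, $p\in[1,\infty)$, $S,B,\lambda>0$, $R\ge1$, and $\gamma\in(0,2\alpha-1]$. There is $C_\gamma<\infty$ such that, for all large $T$, every randomized learner with $k$th-order information has
\[
\Reg_T\ge T^{(1+\gamma)/2}/C_\gamma
\]
on some instance that satisfies Assumptions~\ref{ass:tail} and~\ref{ass:deg} and whose profile is piecewise constant with $O(T^\gamma)$ pieces. In particular, the minimax regret is $\Omega(T^\alpha)$. This holds even if $D_X$, $\theta^\star$ and the endpoints of the pieces are revealed.
\end{theorem}
\begin{proof}[Proof sketch]
Take $\gamma=2\alpha-1$ and $n=T$. Stack about $K$ pairs of small increments, priced so that all levels are equally good. For odd $k$, move an amount of order $\eps$ of the $(k+1)$th cumulant from one member of a hidden pair to the other. The level between them becomes better by order $\eps$, and the other levels barely change.

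For even $k$, a larger change is possible. Put a rare jump into the first member of the pair and its mirror image into the second. The odd cumulants of the jumps cancel at once. The even ones add up and would be visible at all lower payments, which would let the learner find the pair by bisection. We cancel each of them at the next of a sparse sequence of larger increments, with one sequence for each even order. The tail condition limits how dense these sequences can be, and this limit gives \eqref{eq:scales}. See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
Consider a known menu of $M\asymp T^\gamma$ quality levels. Treating the levels as unrelated arms gives regret $\widetilde O(\sqrt{MT})$ without any moments. So the minimax rate is $\widetilde\Theta(\min\{\sqrt{MT},T^\alpha\})$, and in the worst case the moments start to help at $M=T^{2\alpha-1}$. For known covariance and sub-Gaussian noise, this threshold is $T^{3/10}$.
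\end{remark}

\begin{remark}
If the noise is known to be symmetric, the covariance supplies third-order information. The instances in Theorem~\ref{thm:lower} are symmetric for odd $k$. With known covariance and sub-Gaussian noise, symmetry therefore changes the minimax regret from $\widetilde\Theta(T^{13/20})$ to $\widetilde\Theta(T^{3/5})$.
\end{remark}

\section{Extension to Other Noise Classes}\label{sec:ext}

We now vary the assumptions one at a time. The proofs are in Appendix~\ref{app:ext}.

Inequality \eqref{eq:oneside} does not need independent increments. It needs only the \emph{convex order}, in which $\E[\xi_{c,c'}\mid N(c')]=0$. The $\widetilde O(T^{2/3})$ bound of \citet{kim2026beyond} uses Assumption~\ref{ass:deg} only through \eqref{eq:oneside}, so it survives this relaxation. The benefit of moments does not.

\begin{theorem}[Dependent increments]\label{thm:convex}
Replace Assumption~\ref{ass:deg} by the convex order. For every $k$, the minimax regret with $k$th-order information is $\Omega(T^{2/3})$, even for bounded noise.
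\end{theorem}

The benefit also disappears when the increments are independent but have heavier tails.

\begin{corollary}[Sub-exponential noise]\label{cor:subexp}
Keep Assumption~\ref{ass:deg}, and require of the noise only that $\Lambda_c(u)\le R^2\|u\|^2/2$ for $\|u\|\le1/R$. For every $k$, the minimax regret with $k$th-order information is $T^{2/3+o(1)}$.
\end{corollary}

Finally, the discrete quality levels in Theorem~\ref{thm:lower} are necessary. The following is a form of the classical fact that an infinitely divisible law with light enough tails is Gaussian \citep{kruglov1970,ruegg1970,horn1972}.

\begin{proposition}[Continuous profiles]\label{prop:continuous}
Under Assumptions~\ref{ass:tail} and~\ref{ass:deg}, if $c\mapsto\Cov N(c)$ is continuous, then every increment is Gaussian.
\end{proposition}

For such a profile the covariance provides exact samplers. When $p=2$, Theorem~5 of \citet{kim2026beyond} then gives regret $\widetilde O(\sqrt{dT})$ from second-order information alone.

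\section{Conclusion}

We determined how the minimax regret of paid logistic regression depends on the horizon, for every fixed number of known noise moments and for tails ranging from bounded to sub-exponential. For sub-Gaussian noise, second-order information lowers the exponent from $2/3$ to $13/20$, and further moments lower it toward $1/2$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The gain exists because independent increments must share a tail budget (Proposition~\ref{prop:packing}, Theorem~\ref{thm:convex} and Corollary~\ref{cor:subexp}).

Our bounds match in $T$ only, and their constants depend on $k$. Algorithm~\ref{alg} needs to know $p$, and it enumerates nets of size exponential in $d$. The optimal dependence on $d$, adaptation to $p$, and an efficient implementation remain open.

\newpage
\appendix
\section*{Appendix}

\section{Related Work}

\paragraph{Online learning with noisy and paid features.}
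\citet{cesa2011} studied online prediction from corrupted examples, and \citet{hoeven2023} let the learner pay for more reliable experts. Our protocol and Assumption~\ref{ass:deg} come from \citet{kim2026beyond}, as does the idea of evaluating lower payments from data bought at a higher one. Formula \eqref{eq:transport} is a higher-order version of the covariance correction of \citet{merlis2026online}, which is exact for the squared loss. Both papers prove their $T^{2/3}$ lower bounds by hiding a small improvement in a flat loss profile, as in \citet{kleinberg2004}. We use the same reduction. Their perturbations change a Gaussian variance, so a learner with second-order information would see them at once.

\paragraph{Continuum-armed bandits.}
Elimination and tree-based refinement are standard \citep{evendar2006,bubeck2011}. For $\beta$-H\"older rewards on an interval the optimal regret is $\widetilde\Theta(T^{(\beta+1)/(2\beta+1)})$ \citep{liu2021}. For odd $k$, our exponent has this form with $\beta=\beta_{k+1}$. Our loss need not be continuous, however, and the partition on which it can be extrapolated has to be learned. For even $k$, the cost of learning the partition enters the exponent.

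\paragraph{Measurement error and moment matching.}
Small-noise expansions are classical in errors-in-variables models \citep{stefanski1985,chesher1991}. \citet{shah2026} studies extremal prediction loss under constraints on the first two conditional moments. Lemma~\ref{lem:kl} is the usual Hermite bound for Gaussian mixtures \citep{cai2011,wu2020}, and we include its proof for completeness.

\section{Proof of Proposition~\ref{prop:packing}}\label{app:packing}

\begin{proof}
Let $\Lambda^{(j)}(u)=\log\E e^{u^\top\xi_j}$ and $Z_j=u_j^\top\xi_j$. Each $\Lambda^{(j)}$ is convex and nonnegative. Since $\Lambda_c(u)$ is nonnegative and nonincreasing in $c$,
\[
\sum_j\Lambda^{(j)}(u)\le\Lambda_0(u)\le\tfrac12\big(1+R^p\|u\|^p\big).
\]
Let $g$ be a standard Gaussian vector in $\R^d$. Given the sign of $u_j^\top g$, its conditional mean is $\pm\sqrt{2/\pi}\,u_j$. Jensen's inequality gives, for $s=M^{1/p}/\sqrt d$,
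\begin{equation}\label{eq:mgfsum}
\sum_j\big[\Lambda^{(j)}(su_j)+\Lambda^{(j)}(-su_j)\big]
\le2\,\E\sum_j\Lambda^{(j)}\big(\sqrt{\pi/2}\,sg\big)\le CM,
\end{equation}
where we used $\E\|g\|^p\le Cd^{p/2}$. Covariances also add, so
\begin{equation}\label{eq:varsum}
\sum_j\E Z_j^2\le\sum_j\operatorname{tr}\Cov\xi_j\le\operatorname{tr}\Cov N(0)\le dR^2 .
\end{equation}
Add $M/d$ times \eqref{eq:varsum} to \eqref{eq:mgfsum} and take the index $j$ with the smallest summand. Then $Z=Z_j$ satisfies
\[
\E e^{s|Z|}\le C,\qquad \E Z^2\le Cd/M .
\]

The first bound gives $\E Z^r\le Cr!\,s^{-r}=Cr!\,d^{r/2}M^{-r/p}$. This proves the claim for $p\le2$.

For $p>2$, split the expectation at $s|Z|=t:=2\log(eM)$. Since $x^r\le C_re^{-t/2}e^x$ for $x\ge t$,
\[
\E Z^r\le(t/s)^{r-2}\,\E Z^2+C_rs^{-r}e^{-t/2}\,\E e^{s|Z|}
\le C_r\,t^{r-2}s^{-(r-2)}\frac dM ,
\]
where the last step uses $s^{-2}\le d$. The right side equals $C_rt^{r-2}d^{r/2}M^{-\beta_r}$.
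\end{proof}

\section{Proof of Propositions~\ref{prop:transport} and~\ref{prop:probe}}\label{app:tools}

\begin{proof}[Proof of Proposition~\ref{prop:transport}]
Expand $\ell(Y,\cdot)$ to order $k$ around $\nu^\top\widehat X(c')$, and evaluate it at $\nu^\top\widehat X(c')+\nu^\top\xi_{c,c'}$ with an independent increment. In expectation the linear term vanishes and the other terms factor, giving \eqref{eq:transport}. The remainder is at most $\|f^{(k+1)}\|_\infty\E|\nu^\top\xi_{c,c'}|^{k+1}$.

The increment $\xi_I$ is $\xi_{c,c'}$ plus an independent mean-zero vector, and $k_-+k_+=2(k+1)$. By the Jensen and Cauchy--Schwarz inequalities,
\[
\E|\nu^\top\xi_{c,c'}|^{k+1}\le\E|\nu^\top\xi_I|^{k+1}
\le\sqrt{\E(\nu^\top\xi_I)^{k_-}\,\E(\nu^\top\xi_I)^{k_+}} .
\]
For even $r$, the map $u\mapsto(\E(u^\top\xi_I)^r)^{1/r}$ is a seminorm. Its maximum on the sphere is thus at most twice its maximum on $\gU$. Hence $\E(\nu^\top\xi_I)^r\le(2S)^rw_r(I)$, and the claim follows.
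\end{proof}

We use the following standard estimator; see \citet{lugosi2019}.

\begin{lemma}[Median of means]\label{lem:mom}
Let $\Phi$ be a finite family of functions of one observation, each with variance at most $v$, where $v\ge1$. For $x\in(0,1]$, a sample of size $O(vx^{-2}\log(|\Phi|T))$ suffices to estimate all their means to within $x$, with probability at least $1-T^{-2}$.
\end{lemma}
\begin{proof}
An average of $\lceil4v/x^2\rceil$ observations errs by more than $x$ with probability at most $1/4$. By Hoeffding's inequality, the median of $m$ independent averages does so with probability at most $e^{-m/8}$. Take $m=\lceil8\log(|\Phi|T^2)\rceil$ and a union bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:probe}]
Let $c=\min I$, $c'=\max I$ and $u\in\gU$. By independence,
\[
\E\big(u^\top\widehat X(c)\big)^r=\sum_{l=0}^r\binom rl\,\E\big(u^\top\widehat X(c')\big)^{r-l}\,\E(u^\top\xi_I)^l .
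\]
This system for the moments of $u^\top\xi_I$ is triangular with unit diagonal. So $\E(u^\top\xi_I)^{k_+}$ is a fixed polynomial in the first $k_+$ moments of $u^\top\widehat X(c)$ and $u^\top\widehat X(c')$.

By Assumption~\ref{ass:tail}, the first $2k_+$ moments of these two variables are bounded by $C$. A polynomial is Lipschitz on bounded sets, so it suffices to estimate the first $k_+$ moments to within $\eta/C$. Lemma~\ref{lem:mom} does this for all $u\in\gU$ at each endpoint. Substitute the estimates and maximize over $\gU$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Since $\E|u^\top\widehat X(c)|\le B+2R$ for unit $u$, the map $L(c,\cdot)$ is $(B+2R)$-Lipschitz. In particular, every round has regret at most $C$. Let $(c^\circ,\nu^\circ)$ minimize $L$ on $\{0,1/T,\dots,1\}\times\gV_T$, with value $L^\circ$. By \eqref{eq:oneside}, $L^\circ\le L^\star+C/T$.

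\paragraph{The good event.}
In line~\ref{line:est}, apply Lemma~\ref{lem:mom} with accuracy $\eps$ to the functions $\ell(y,\nu^\top x)$ and $f^{(r)}(\nu^\top x)$, for $\nu\in\gV_T$ and $2\le r\le k$. Their variances are at most $C$. Each probe and each execution of line~\ref{line:est} uses fresh observations, so given the past it fails with probability at most $2T^{-2}$. At most $T$ of them take place. Failures therefore contribute at most $C$ to the expected regret, and from now on we assume there are none.

\paragraph{Accuracy of a phase.}
After probing, every block has $w_{k_+}(I)\le\eta$. By Jensen's inequality, halving a block cannot increase $w_{k_+}$. The final blocks also have $w_{k_-}(I)\le\zeta$. For even $k$ this is enforced by line~\ref{line:free}, and for odd $k$ it is the same condition as before.

Proposition~\ref{prop:transport} and \eqref{eq:identities} now bound the extrapolation error by $C\sqrt{\zeta\eta}=C\eps$. The known coefficients in \eqref{eq:transport} are bounded by $C$. Hence there is a constant $C_0$, depending only on the known parameters, such that
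\begin{equation}\label{eq:accuracy}
|\widehat L(c,\nu)-L(c,\nu)|\le C_0\eps\qquad(c\in\gA,\ \nu\in\gV_T).
\end{equation}

Suppose $c^\circ$ is active at the start of the phase. Then $\widehat L(c^\circ,\nu_{c^\circ})\le L^\circ+C_0\eps$, while every estimate is at least $L^\circ-C_0\eps$. So $c^\circ$ survives, and every survivor $c$ satisfies
\[
L(c,\nu_c)\le\widehat L(c^\circ,\nu_{c^\circ})+3C_0\eps\le L^\circ+4C_0\eps .
\]
By induction, each round of phase $n$ has loss at most $L^\circ+Cn^{\alpha-1}$. For $n=1$ this is the trivial bound.

\paragraph{Length of a phase.}
Consider $M\le T+1$ disjoint blocks, each with $w_r(I)\ge x$, where $r\in\{k_-,k_+\}$. Proposition~\ref{prop:packing} and $r/\beta_r\le p$ give
\[
M\le Cd^{p/2}(\log T)^p\,x^{-1/\beta_r}.
\]
The blocks created in a phase form a binary tree of depth $O(\log T)$, and blocks of equal depth are disjoint. A block halved in line~\ref{line:probe} has $w_{k_+}(I)\ge\eta/4$. A block halved in line~\ref{line:free} has $w_{k_-}(I)\ge\zeta$.

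Put $\Gamma_0=Cd^{p/2}\log^{p+1}T$. Since $\eta^{-1/\beta_+}=J$ and $\zeta^{-1/\beta_-}=K$, the two lines halve at most $\Gamma_0J$ and $\Gamma_0K$ blocks, respectively. So there are at most $1+2\Gamma_0J$ probes and $1+2\Gamma_0K$ final blocks. By \eqref{eq:identities}, the phase lasts at most
\[
CD_T\Gamma_0\Big(\frac J{\eta^2}+\frac K{\eps^2}\Big)\le\Gamma n
\quad\text{rounds},\qquad\Gamma:=Cd^{1+p/2}\log^{p+2}T .
\]
This also covers a phase that is cut short by the horizon.

\paragraph{Summation.}
The phases with $n\le T/\Gamma$ contribute at most $\sum_nC\Gamma n^\alpha\le C\Gamma(T/\Gamma)^\alpha$, as the sum is geometric. The other rounds contribute at most $CT(T/\Gamma)^{\alpha-1}$. Both bounds equal $C\Gamma^{1-\alpha}T^\alpha$.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

We work in dimension one. For larger $d$, set the other coordinates of the features and the noise to zero. Section~\ref{app:lemmas} collects the lemmas, and Section~\ref{app:construction} builds the profiles.

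\subsection{Supporting Lemmas}\label{app:lemmas}

\paragraph{The clean features.}
Put $\theta=S$. The function $f^{(k+1)}$ is real analytic and not identically zero, so we can choose $x_0\in(0,B)$ with $f^{(k+1)}(\theta x_0)\ne0$. Let
\[
Y\sim\Ber(\mu(\theta x_0)),\qquad X=x_0+(Y-\tfrac12)\theta\tau^2+\tau G,
\]
where $G$ is an independent standard Gaussian. By Bayes' rule, the log-odds of $Y=1$ given $X=x$ are $\theta x_0+\theta(x-x_0)=\theta x$. Thus the logistic model holds with $\theta^\star=\theta$. Fix $\tau>0$ so small that $X$ satisfies Assumption~\ref{ass:tail} and
\[
A:=\theta^{k+1}\,\E f^{(k+1)}(\theta X)\ne0 .
\]
Let $\sg\in\{-1,1\}$ be the sign of $A$.

For an independent noise $N$, write
\[
F_N(\nu)=\E\,\ell(Y,\nu(X+N)),\qquad H(N)=\min_{|\nu|\le S}F_N(\nu),
\]
and let $P_N$ be the law of $(X+N,Y)$. The continuous function $F_0$ has the unique minimizer $\theta$, and $|F_N-F_0|\le S\,\E|N|$. So the minimizers of $F_N$ tend to $\theta$ as $\E N^2\to0$. Since $f^{(k+1)}$ is bounded and Lipschitz, there is $\sigma_0\in(0,\lambda/S]$ such that
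\begin{equation}\label{eq:sign}
\sg\,\nu^{k+1}\,\E f^{(k+1)}\big(\nu(X+W)\big)\ge|A|/2
\end{equation}
whenever $\E N^2\le\sigma_0^2$, $\E W^2\le\sigma_0^2$ and $\nu$ minimizes $F_N$. In particular, such a $\nu$ is nonzero.

\begin{lemma}[Reduction to a hidden level]\label{lem:reduction}
Let $N_0,\dots,N_m$ be a baseline list of noises. For $j\in[\bar K]$, where $\bar K\ge4$, let $N^j_0,\dots,N^j_m$ be an alternative list. Suppose there are distinct levels $i_1,\dots,i_{\bar K}$ and a gap $g>0$ such that:
\begin{enumerate}
\item[(a)] $H(N_i)$ is strictly increasing in $i$, and $H(N_m)-H(N_0)\le\lambda$;
\item[(b)] $N_i^j$ and $N_i$ have the same first $k$ moments;
\item[(c)] $H(N_i^j)-H(N_i)\ge H(N^j_{i_j})-H(N_{i_j})+g$ whenever $i\ne i_j$;
\item[(d)] $\bar K^{-1}\sum_j\KL(P_{N_i}\|P_{N_i^j})\le1/(8T)$ for every $i$.
\end{enumerate}
Set $c_i=(H(N_m)-H(N_i))/\lambda$. In every instance, let payments in $[c_0,1]$ buy level $0$, and let payments in $[c_i,c_{i-1})$ buy level $i$. Then every learner with $k$th-order information has regret at least $gT/2$ on some alternative.
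\end{lemma}
\begin{proof}
By (a), $0=c_m<\dots<c_0\le1$. The value $H(N_i)+\lambda c_i$ does not depend on $i$. So by (c), each round spent outside level $i_j$ has regret at least $g$ in alternative $j$.

By (b), the learner gets the same side information in all the instances. Let $\mathbb P_0$ and $\mathbb P_j$ be the laws of the transcript under the baseline and under alternative $j$. Let $T_i$ count the rounds at level $i$. The chain rule and (d) give
\[
\frac1{\bar K}\sum_j\KL(\mathbb P_0\|\mathbb P_j)
=\sum_i\E_0[T_i]\,\frac1{\bar K}\sum_j\KL(P_{N_i}\|P_{N_i^j})\le\frac18 .
\]
By the Pinsker and Jensen inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_j$ is at most $1/4$. Hence $\bar K^{-1}\sum_j\E_j[T_{i_j}]\le T/\bar K+T/4\le T/2$.
\end{proof}

\begin{lemma}[Moments control divergence]\label{lem:kl}
If $V$ and $V'$ have mean zero and are bounded by $1$, then
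\[
\KL(P_V\|P_{V'})\le C\sup_{r\ge1}|\E V^r-\E V'^r|^2 .
\]
\end{lemma}
\begin{proof}
Conditioning on $Y$ shows that the divergence equals that between $G+V/\tau$ and $G+V'/\tau$. Relative to $G$, the first has density
\[
\E\exp\Big(\frac{xV}\tau-\frac{V^2}{2\tau^2}\Big)=\sum_{r\ge0}\frac{\E V^r}{r!\,\tau^r}\,\mathrm{He}_r(x),
\]
where $\mathrm{He}_r$ are the Hermite polynomials. The same formula holds for $V'$, and by Jensen's inequality both densities are at least $e^{-1/(2\tau^2)}$. By orthogonality,
\[
\KL\le\chi^2\le e^{1/(2\tau^2)}\sum_{r\ge1}\frac{(\E V^r-\E V'^r)^2}{r!\,\tau^{2r}} .\qedhere
\]
\end{proof}

\begin{lemma}[Replacing a small summand]\label{lem:replace}
Fix an integer $Q\ge2$. Let $V,V'$ have mean zero, be bounded by $b\le1$, and be independent of a noise $W$. Put $\Delta_r=\kappa_r(V')-\kappa_r(V)$ and $\bar\Delta=\max_{r\le Q}|\Delta_r|$. Then, for $|\nu|\le S$ and with constants depending on $Q$,
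\begin{align*}
\KL(P_{W+V}\|P_{W+V'})&\le C(\bar\Delta+b^{Q+1})^2,\\
F_{W+V'}(\nu)-F_{W+V}(\nu)&=\sum_{r=2}^Q\frac{\Delta_r}{r!}\,\nu^r\,\E f^{(r)}\big(\nu(X+W)\big)+O(b\bar\Delta+b^{Q+1}).
\end{align*}
\end{lemma}
\begin{proof}
The $r$th moment is the $r$th cumulant plus a fixed sum of products of two or more lower cumulants. Each cumulant of order at most $Q$ is $O(b)$. Thus $\E V'^r-\E V^r=\Delta_r+O(b\bar\Delta)$ for $r\le Q$. For $r>Q$ the difference is at most $2b^{Q+1}$ in absolute value.

The first claim now follows from Lemma~\ref{lem:kl}, since adding $W$ cannot increase the divergence. For the second, expand $v\mapsto\E\,\ell(Y,\nu(X+W+v))$ to order $Q$ at zero.
\end{proof}

For real $M\ge1$, put $\omega_M=\min\{1,M^{2/p-1}\}$, so that $\omega_MM^{-r/p}=M^{-\beta_r}$. An \emph{$M$-step} is a variable $U_M$ that is uniform on $[-M^{-1/p},M^{-1/p}]$ with probability $\omega_M$, and is zero otherwise. It uses a fraction $O(1/M)$ of the tail budget, and its cumulants can be adjusted separately.

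\begin{lemma}[Adjustable steps]\label{lem:step}
Fix an integer $Q\ge2$. There is $e_Q>0$ with the following property. If $|t_r|\le e_QM^{-\beta_r}$ for $2\le r\le Q$, then there is a variable $U$ with $\kappa_r(U)=\kappa_r(U_M)+t_r$ for these $r$ and
\begin{equation}\label{eq:stepclass}
\E U=0,\qquad|U|\le M^{-1/p},\qquad\mathbb P(U\ne0)\le\omega_M .
\end{equation}
It is symmetric if $t_r=0$ for all odd $r$. Moreover, every variable satisfying \eqref{eq:stepclass} has $\log\E e^{uU}\le\frac2M\psi_p(|u|)$ for all $u$.
\end{lemma}
\begin{proof}
Rescale to $[-1,1]$. The prescribed changes of the cumulants are then at most $e_Q\omega_M$. Moments are polynomials in cumulants, so the moments of order at most $Q$ must change by $O(e_Q\omega_M)$, with no change at orders $0$ and $1$.

The map $q\mapsto(\int_{-1}^1x^rq(x)\,dx)_{r=0}^Q$ is invertible on polynomials of degree at most $Q$. So a unique such polynomial $q$ produces the required changes, and $\sup_{[-1,1]}|q|\le\omega_M/2$ if $e_Q$ is small. Add $q$ to the density $\omega_M/2$ of the continuous part. If $t_r=0$ for all odd $r$, the odd moments do not change, and $q$ is even by uniqueness.

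For the last claim, let $x=|u|M^{-1/p}$. If $x>1$, then $\log\E e^{uU}\le x\le x^p=\frac2M\psi_p(|u|)$. If $x\le1$, then $\log\E e^{uU}\le u^2\E U^2\le\omega_Mx^2$. This is always at most $u^2/M$, and for $p\le2$ it is also at most $x^p=|u|^p/M$. In each case it is at most $\frac2M\psi_p(|u|)$.
\end{proof}

The last lemma describes the scales of the rare jump used for even $k$. The jump will have size $a$, and its $r$th moment will be proportional to $v_r$.

\begin{lemma}[Scales of the jump]\label{lem:scales}
Let $k$ be even. With the notation \eqref{eq:scales}, put $a=\sqrt{\eta/\zeta}$ and $v_r=\zeta a^{r-k}$ for $r\ge0$. For $r\ge k+2$, define $J_r$ by $J_r^{-\beta_r}=v_r$. Then:
\begin{enumerate}
\item[(i)] $a$ is a fixed negative power of $n$, $K^{-1/p}\le a$, $v_{k+1}=\eps$, and $v_0\to0$ as $n\to\infty$;
\item[(ii)] $v_r\le K^{-\beta_r}$ for $2\le r\le k$;
\item[(iii)] $1\le J_r\le K$, $J_r^{-1/p}\le a$ and $v_r^2/J_r\le1/n$ for $r\ge k+2$.
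\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi=1/(1+\beta_-)$. Since $\beta_+-\beta_-=2/p$, we have $K=J^{1+2\chi/p}$. Since $K^{1+\beta_-}=J^{1+\beta_+}$, we have $\eta/\zeta=J/K$. Therefore
\[
a=J^{-\chi/p}\ge K^{-1/p}.
\]
Also $v_{k+1}=\sqrt{\zeta\eta}=\eps$. As $\beta_k\ge k/p$ and $K\ge J$, we get $v_0=K^{-\beta_k}J^{\chi k/p}\le J^{-(1-\chi)k/p}$. This proves (i).

For $r\le k$, we have $v_r\le K^{-\beta_k+(k-r)/p}=K^{-\beta_r}$, which is (ii).

Now let $r\ge k+2$ and $y=\beta_r-\beta_+=(r-k-2)/p$. Then $v_r=\eta a^{r-k-2}=J^{-\beta_+-\chi y}$. So $J_r=J^{z}$ with
\[
z=\frac{\beta_++\chi y}{\beta_++y}\in[\chi,1].
\]
This gives the first two parts of (iii). Since $1-\chi=\chi\beta_-$, we have $1-z=\chi\beta_-y/\beta_r\le\chi y$. Hence
\[
v_r^2/J_r=J^{-2\beta_+-2\chi y-z}\le J^{-2\beta_+-1}=1/n .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:construction}

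\begin{proof}
Use the scales \eqref{eq:scales} with $n=T^{\gamma/(2\alpha-1)}\le T$, so that $K=T^\gamma$. Put $\bar K=\lceil K\rceil$. For odd $k$ let $a=K^{-1/p}$, and for even $k$ let $a$ be as in Lemma~\ref{lem:scales}. In both cases $a$ is a fixed negative power of $T$. Choose a constant integer $Q\ge k+2$ with $a^{Q+1}\le1/T$.

Next fix $\sigma>0$ with $(12+2Q)\sigma\le1$ and $(12+2Q)\sigma^2\le\sigma_0^2$. Finally let $\rho=\rho_0\sqrt{n/T}$, where the constant $\rho_0\le\min\{1,e_Q/4\}$ is chosen at the end. Note that
\[
\rho\eps=\rho_0\sqrt{K/T}.
\]
Asymptotics below are for $T\to\infty$, uniformly in $i$, $j$ and $\nu$. The constants in $O(\cdot)$ may depend on $\gamma$, but not on $\rho_0$.

\paragraph{The baseline.}
List $\bar K$ consecutive pairs of $K$-steps. For odd $k$ the list is complete.

For even $k$, do the following for each even $r\in[k+2,Q]$. Divide the pairs into consecutive \emph{$r$-groups} of $\lceil\bar K/J_r\rceil$ pairs, the last group possibly smaller. After each group, insert a $J_r$-step, called the \emph{$r$-absorber} of the group. Absorbers inserted at the same place may be put in any order. Since $1\le J_r\le\bar K$, there are at most $2J_r$ groups, and each holds at most a fraction $2/J_r$ of the pairs.

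The list has $m=O(K)$ entries, which we take to be independent. Let $N_i$ be $\sigma$ times the sum of the first $i$ entries. Let $i_j$ be the position of the first member of pair $j$.

\paragraph{Alternative $j$ for odd $k$.}
Add $-\sg\rho\eps$ to the $(k+1)$th cumulant of the first member of pair $j$, and add $+\sg\rho\eps$ to that of the second. Keep all other cumulants up to order $Q$. Lemma~\ref{lem:step} allows this because $\eps=K^{-\beta_{k+1}}$. All entries remain symmetric.

\paragraph{Alternative $j$ for even $k$.}
Define the jump
\[
Z=-\sg a\,(Z_0-\rho v_0),\qquad Z_0\sim\Ber(\rho v_0).
\]
Each cumulant of $\Ber(x)$ is $x+O(x^2)$, and $v_0\to0$. Hence
\[
\kappa_r(Z)=(-\sg)^r\rho v_r(1+o(1))\qquad(2\le r\le Q).
\]
Let $U$ be an independent adjusted $K$-step, with $t_r=-\kappa_r(Z)$ for $r\le k$ and $t_r=0$ for $r>k$. It exists by Lemmas~\ref{lem:step} and~\ref{lem:scales}(ii). Make three changes to the list:
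\begin{itemize}
\item replace the first member of pair $j$ by $U+Z$;
\item replace the second member by an independent copy of $-(U+Z)$;
\item for each even $r\in[k+2,Q]$, add $-2\kappa_r(Z)$ to the $r$th cumulant of the $r$-absorber of the group containing pair $j$, and keep its other cumulants up to order $Q$.
\end{itemize}
Lemma~\ref{lem:step} allows the third change because $v_r=J_r^{-\beta_r}$.

For both parities, let $N_i^j$ be $\sigma$ times the sum of the first $i$ entries of the new list.

\paragraph{The assumptions hold.}
Lower payments buy longer partial sums of independent mean-zero entries, so Assumption~\ref{ass:deg} holds. A jump satisfies \eqref{eq:stepclass} with $M=1$. We sum the bounds of Lemma~\ref{lem:step}. The coefficients $2/M$ total at most $8$ for the pairs, $4$ for the jumps, and $4$ for each of at most $Q/2$ orders of absorbers. So every level $N$ of every instance satisfies
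\[
\log\E e^{uN}\le(12+2Q)\,\psi_p(\sigma|u|)\le(12+2Q)\,\sigma\psi_p(|u|)\le\psi_p(R|u|),
\]
where we used that $\psi_p(t)/t$ is nondecreasing. This is Assumption~\ref{ass:tail}. Letting $u\to0$ in the first inequality shows that $\E N^2\le\sigma_0^2$.

We now check the conditions of Lemma~\ref{lem:reduction}.

\paragraph{Condition (a).}
A minimizer $\nu$ of $F_{N_{i+1}}$ is nonzero by \eqref{eq:sign}. The function $f$ is strictly convex and each entry is nondegenerate. So Jensen's inequality gives $H(N_{i+1})=F_{N_{i+1}}(\nu)>F_{N_i}(\nu)\ge H(N_i)$. Also $H(N_m)-H(N_0)\le S\sigma_0\le\lambda$.

\paragraph{Condition (b) and the other cumulants.}
For $r\le Q$, put $\Delta_r^{ij}=\kappa_r(N_i^j)-\kappa_r(N_i)$. The odd cumulants of $U_K$ vanish, and negation changes the sign of odd cumulants only. The construction therefore gives:
\begin{enumerate}
\item For $r\le k$, we have $\Delta_r^{ij}=0$. This is condition (b).
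\item For $r=k+1$, we have $\Delta_r^{ij}=-\sg\sigma^{k+1}\rho\eps(1+o(1))$ if $i=i_j$, and $\Delta_r^{ij}=0$ otherwise.
\item For $r\ge k+2$ and odd $k$, we have $\Delta_r^{ij}=0$.
\item For $r\ge k+2$ and even $k$, we have $\Delta_r^{ij}=O(\rho v_r)=O(a\rho\eps)$. If $r$ is odd, it vanishes unless $i=i_j$. If $r$ is even, it vanishes unless level $i$ includes the first member of pair $j$ but not the $r$-absorber of its group. For fixed $i$, all such pairs $j$ lie in one $r$-group.
\end{enumerate}

Write $N_i=W+V$ and $N_i^j=W+V'$, where $V$ and $V'$ collect the changed entries among the first $i$. A member of the pair is bounded by $2a$ and an absorber by $a$, using Lemma~\ref{lem:scales} when $k$ is even. So Lemma~\ref{lem:replace} applies with $b=(Q+4)a$, and $b^{Q+1}=O(1/T)$.

\paragraph{Condition (c).}
Lemma~\ref{lem:replace} and items 1--4 give
\[
F_{N_i^j}(\nu)-F_{N_i}(\nu)
=\frac{\Delta_{k+1}^{ij}}{(k+1)!}\,\nu^{k+1}\,\E f^{(k+1)}\big(\nu(X+W)\big)+O(a\rho\eps+1/T).
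\]
The error term is $o(\rho\eps)$. For $i\ne i_j$ the main term vanishes, so $H(N_i^j)-H(N_i)=o(\rho\eps)$. For $i=i_j$, evaluate at a minimizer of $F_{N_i}$ and use \eqref{eq:sign}:
\[
H(N^j_{i_j})-H(N_{i_j})\le-\frac{|A|\sigma^{k+1}}{2(k+1)!}\,\rho\eps\,(1+o(1)).
\]
For large $T$, condition (c) thus holds with
\[
g=\frac{|A|\sigma^{k+1}}{4(k+1)!}\,\rho_0\sqrt{K/T}.
\]

\paragraph{Condition (d).}
Fix $i$. At most one $j$ has $i_j=i$, and for this $j$ all the differences are $O(\rho\eps)$. For the other $j$, only the even orders in item 4 contribute, and order $r$ does so for at most a fraction $2/J_r$ of the pairs. By Lemma~\ref{lem:replace},
\[
\frac1{\bar K}\sum_j\KL(P_{N_i}\|P_{N_i^j})
=O\Big(\frac{\rho^2\eps^2}{K}+\sum_{r}\frac{\rho^2v_r^2}{J_r}+\frac1{T^2}\Big).
\]
The sum is over even $r\in[k+2,Q]$, and it is absent for odd $k$. By \eqref{eq:identities} and Lemma~\ref{lem:scales}(iii), the right side is $O(\rho^2/n+T^{-2})=O(\rho_0^2/T+T^{-2})$. Choose $\rho_0$ so that this is at most $1/(8T)$ for large $T$.

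Lemma~\ref{lem:reduction} now gives regret at least $gT/2=\Omega(\sqrt{KT})=\Omega(T^{(1+\gamma)/2})$. The law of $(X,Y)$ and the prices $c_i$ are common to all the instances, so revealing them changes nothing.
\end{proof}

\section{Proofs for Section~\ref{sec:ext}}\label{app:ext}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Use the features of Section~\ref{app:lemmas}. Let $q$ be the Legendre polynomial of degree $k+1$. On $[-1,1]$ it is bounded by $1$ and orthogonal to polynomials of lower degree, and $q_*:=\int_{-1}^1x^{k+1}q(x)\,dx>0$.

Let $\bar K=\lceil T^{1/3}\rceil$ and $m=2\bar K$. Let $\iota$ be uniform on $[m]$ and $U_1,\dots,U_m$ uniform on $[-1,1]$, all independent. For a constant $\sigma\le\min\{\sigma_0,1/2\}$, put
\[
N_i=\sigma U_\iota\,\ind\{\iota\le i\}.
\]
In alternative $j$, give $U_{2j-1}$ the density $(1-\sg\rho q)/2$ and $U_{2j}$ the density $(1+\sg\rho q)/2$, for a constant $\rho\in(0,1]$. All these noises have mean zero and are bounded by $1/2$, so Assumption~\ref{ass:tail} holds for every $p$.

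In each instance and for $i'<i$, the difference between levels $i$ and $i'$ has mean zero and vanishes whenever level $i'$ is nonzero. Its conditional mean given level $i'$ is therefore zero, and the convex order holds. Condition (a) of Lemma~\ref{lem:reduction} follows from the strict Jensen inequality as before.

The law of $N_i^j$ differs from that of $N_i$ only at $i_j=2j-1$. There, for every continuous $h$,
\[
\E h(N^j_{i_j})-\E h(N_{i_j})=-\frac{\sg\rho}{2m}\int_{-1}^1h(\sigma x)\,q(x)\,dx .
\]
Taking $h(v)=v^r$ gives (b), and shows that every moment changes by at most $\rho/m$. By Lemma~\ref{lem:kl}, the average in (d) is $O(\rho^2/\bar K^3)$. So (d) holds for small $\rho$.

Now take $h(v)=\E\,\ell(Y,\nu(X+v))$, where $\nu$ minimizes $F_{N_{i_j}}$. By Taylor's theorem, the integral is
\[
\frac{q_*\,\sigma^{k+1}h^{(k+1)}(0)}{(k+1)!}+O(\sigma^{k+2}).
\]
By \eqref{eq:sign} with $W=0$, we have $\sg h^{(k+1)}(0)\ge|A|/2$. For a small constant $\sigma$, condition (c) therefore holds with $g=\Omega(1/\bar K)$. The regret is $\Omega(T/\bar K)=\Omega(T^{2/3})$.
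\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subexp}]
This class contains the class of Assumption~\ref{ass:tail} for every finite $p$. Since $\alpha(k,p)\to2/3$ as $p\to\infty$, Theorem~\ref{thm:lower} gives the lower bound.

For the upper bound, run Algorithm~\ref{alg} with $k=1$ and $p=2$. Its analysis then needs Proposition~\ref{prop:packing} only for $r=2$, which follows from \eqref{eq:varsum}. Otherwise it uses the tail condition only to bound moments of order at most four. Both facts hold for sub-exponential noise.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:continuous}]
Fix $c<c'$ and a unit vector $u$. Let $v$ be the variance of $u^\top\xi_{c,c'}$, which we may assume to be positive. By continuity, $[c,c']$ can be cut into $M$ intervals whose projected increments $Z_1,\dots,Z_M$ each have variance $v/M$. Number them by decreasing fourth moment.

Applied to the first $j$ of them, Proposition~\ref{prop:packing} gives $\E Z_j^4\le Cd^2j^{-\beta_4}\log^2(ej)$. By the Cauchy--Schwarz inequality,
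\[
\sum_{j=1}^M\E|Z_j|^3\le Cd\,\sqrt{v/M}\,\log(eM)\sum_{j=1}^Mj^{-\beta_4/2}.
\]
This tends to zero as $M\to\infty$, because $\beta_4>1$. For every $M$, the independent sum of the $Z_j$ has the law of $u^\top\xi_{c,c'}$. By Lyapunov's central limit theorem, that law is Gaussian. Since $u$ was arbitrary, $\xi_{c,c'}$ is Gaussian.
\end{proof}

\end{document}
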